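# Correctness of Range Trimming by Deleting One Row

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate query processing relies on confidence intervals for averages, and intervals with finite-sample guarantees usually grow with the range of the data. The RangeTrim algorithm of Macke, Aliakbarpour, Diakonikolas, Parameswaran and Rubinfeld reduces this cost. It computes its lower bound from the sample maximum instead of the known upper limit, and treats its upper bound symmetrically. Their main theorem says that the confidence level is preserved under sampling without replacement, for bounders that ignore the order of the sample and do not tighten as the declared dataset size grows. We prove this theorem by a two-case induction: a largest row of the dataset is either sampled or not. The proof needs no lemma on the distribution of the trimmed sample, and duplicate values need no extra step. Two small examples show that neither assumption on the bounders can be dropped.

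## 1. Introduction

A database can estimate AVG quickly from a sample, but the estimate is useful only with a trustworthy confidence interval (CI). Conservative error bounders [2, 3] give CIs that are valid at every sample size, provided the data lie in a known range $[a,b]$. One distant outlier can make that range, and hence the CI, very wide.

**Range Trimming.** Macke et al. [1] observed that a *lower* bound should not suffer from large values that were never seen. Their algorithm removes the largest sampled value and gives it to the bounder in place of $b$. The upper bound uses the smallest sampled value in place of $a$. The range now depends on the sample, so the bounder's guarantee does not apply directly.

**Challenges and Contributions.** Our aim is to recover that guarantee with as little argument as possible.

*1. Handling a random range.* The proof in [1, §3.3], the only one we know of, conditions on the sample maximum. A lemma, proved with Bayes' rule and a count of binary strings, identifies the law of the remaining sample. The bounder is then applied to a random truncation of the dataset, and a further labeling argument deals with duplicates.

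*Our contribution:* We delete one fixed row, a largest row of the *dataset*. If it is sampled, RangeTrim is simply the original bounder run on the other rows. If it is not, we have a smaller instance of the same theorem.

*2. Identifying the hypotheses.* The proof in [1] uses two properties of the bounders that its theorem statement does not list: independence of sample order and monotonicity in the dataset size.

*Our contribution:* We use the same two properties and show that the theorem is false if either is removed. Our proof therefore covers the result at full strength.

**Outline.** Section 2 gives the definitions, and Section 3 contains the whole proof. Section 4, which the proof does not use, examines the hypotheses. Section 5 discusses related work.

## 2. Error Bounds in a DBMS

| Symbol | Meaning |
|---|---|
| $\mathcal D,\ N$ | Dataset and its number of rows |
| $S,\ m$ | Sample and its number of rows |
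| $a,\ b$ | Known limits on the values |
| $\delta,\ \alpha$ | Error probabilities |
| $S^-$ | $S$ with one copy of its maximum removed |

*Table 1: Notation.*

### 2.1 Bounders and Assumptions

Each row carries a real value, and values may repeat. Rows are sampled uniformly without replacement. A bounder receives the sampled values one at a time, and we identify its state with the values received.

**Definition 1** (following [1]). Lbound and Rbound are *sample-size-independent (SSI) range-based bounders* if, for every dataset $\mathcal D$ of $N$ values in $[a,b]$, every sample size from $1$ to $N$, and every $\alpha\in(0,1)$,

$$\Pr\big[\mathrm{Lbound}(S,a,b,N,\alpha)>\mathrm{AVG}(\mathcal D)\big]<\alpha,$$
$$\Pr\big[\mathrm{Rbound}(S,a,b,N,\alpha)<\mathrm{AVG}(\mathcal D)\big]<\alpha.$$

**(A1) Order Independence.** The outputs depend only on the multiset of values received. The proof in [1] uses this when it identifies bounder states with sets.

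**(A2) Size Monotonicity.** With the other arguments fixed, increasing $N$ neither raises Lbound nor lowers Rbound. This is stated in [1] just before the theorem.

### 2.2 Problem Statement

The following algorithm is from [1].

```
Algorithm 1: RangeTrim(D, a, b, N, δ, m)

  S_l, S_r ← empty states
  a' ← b' ← first sampled value
  repeat m − 1 times:
      v ← next sampled value
      feed min(v, b') to S_l;   b' ← max(v, b')
      feed max(v, a') to S_r;   a' ← min(v, a')
  return [ Lbound(S_l, a, b', N−1, δ/2),  Rbound(S_r, a', b, N−1, δ/2) ]
```

**Problem 1.** Show that, under (A1) and (A2), the returned interval misses $\mathrm{AVG}(\mathcal D)$ with probability less than $\delta$.

We take $m\ge2$. For $m=1$ the bounders receive no data. A bounder that is correct without data must allow for constant datasets, so the interval then contains $[a,b]$.

## 3. Range Trimming by Induction

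### 3.1 What the Loop Computes

Each iteration feeds one of $v,b'$ to $S_\ell$ and keeps the other, the larger, as $b'$. On exit, therefore, $b'=\max S$ and $S_\ell$ has received exactly the values of $S^-$. By (A1), the left endpoint is

$$\ell_N(S)=\mathrm{Lbound}\big(S^-,\,a,\,\max S,\,N-1,\,\delta/2\big).$$

### 3.2 Proof of Correctness

**Theorem 1** (Macke et al. [1]). *Let* Lbound *and* Rbound *be SSI range-based bounders satisfying* (A1) *and* (A2). *Let $\mathcal D$ consist of $N$ values in $[a,b]$, not necessarily distinct, and let $2\le m\le N$ and $0<\delta<1$. Then the interval returned by Algorithm 1 misses $\mathrm{AVG}(\mathcal D)$ with probability less than $\delta$.*

**Proof.** Fix $m$. We show by induction on $N\ge m$ that

$$\Pr\big[\ell_N(S)>\mathrm{AVG}(\mathcal D)\big]<\delta/2.$$

Fix a row of $\mathcal D$ with the largest value $z$, and delete it to obtain $\mathcal D'$. Then $\mathcal D'$ has $N-1$ values in $[a,z]$, and $\mathrm{AVG}(\mathcal D')\le\mathrm{AVG}(\mathcal D)$. So it suffices to show that $\ell_N(S)>\mathrm{AVG}(\mathcal D')$ has conditional probability less than $\delta/2$ in each of two cases.

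- *The row is sampled.* Then $\max S=z$, and $S^-$ is a uniform sample of $m-1$ rows of $\mathcal D'$. Since $\ell_N(S)=\mathrm{Lbound}(S^-,a,z,N-1,\delta/2)$, the required bound is Definition 1 for $\mathcal D'$.

- *The row is not sampled*, which can happen only if $N>m$. Then $S$ is a uniform sample of $m$ rows of $\mathcal D'$. Since $\ell_N(S)\le\ell_{N-1}(S)$ by (A2), the required bound follows from the induction hypothesis for $\mathcal D'$.

The first case alone settles the base $N=m$. The same argument, deleting a smallest row and reversing the comparisons of values, shows that the right endpoint falls below $\mathrm{AVG}(\mathcal D)$ with probability less than $\delta/2$. Adding the two probabilities proves the theorem. ∎

The only sampling fact used is that a uniform subset, once we are told whether it contains a given row, is uniform on the other rows. Ties cause no difficulty because any largest row will do.

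## 4. System Considerations

A system that accepts user-supplied bounders must know which ones it may safely wrap. Definition 1 alone is not enough, even when the values are distinct.

### 4.1 Sample Order

**Proposition 1.** *There are SSI range-based bounders satisfying* (A2) *for which Algorithm 1, with $\mathcal D=\{1,\dots,5\}$, $[a,b]=[1,5]$, $m=5$ and $\delta=1/10$, fails with probability at least $2/15>\delta$.*

**Proof.** Let Lbound return its upper range argument if $\alpha>1/24$ and it received exactly four values, in strictly increasing order. Otherwise let it return its lower range argument. Let Rbound always return its upper range argument. Four draws are strictly increasing with probability at most $1/24$, so Definition 1 holds. Both bounders ignore $N$, so (A2) holds.

We count the arrival orders that feed $1,2,3,4$ to $S_\ell$ by running the loop backwards from $b'=5$. Suppose iteration $i$ feeds $i$ and keeps $h>i$. It may have started from $(b',v)=(i,h)$ or from $(h,i)$. Either way the earlier $b'$ exceeds $i-1$, so the reversal can continue. This gives $2^4=16$ of the $120$ orders. As $\delta/2>1/24$, each yields the left endpoint $5>3=\mathrm{AVG}(\mathcal D)$. ∎

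### 4.2 Dataset Size

**Proposition 2.** *There are SSI range-based bounders satisfying* (A1) *for which Algorithm 1, with $\mathcal D=\{1,\dots,10\}$, $[a,b]=[1,10]$, $m=9$ and $\delta=1/2$, fails with probability at least $3/5>\delta$.*

**Proof.** Let Lbound return its lower range argument, with three exceptions. When its size argument is $9$ and $\alpha=1/4$, it returns its upper range argument on these inputs:

| Values received | Range | Arises in Algorithm 1 when $S$ omits |
|---|---|---|
| $\{1,\dots,9\}\setminus\{2\}$ | $[1,10]$ | $2$ |
| $\{1,\dots,9\}\setminus\{3\}$ | $[1,10]$ | $3$ |
| $\{1,\dots,8\}$ | $[1,9]$ | $10$ |

To check Definition 1, fix a range and any dataset of nine values in it. A sample of eight omits one uniformly random row. Suppose the dataset contains just one of the sets listed for that range. It then consists of that set and one more value, and the omitted row must carry that value, which at most two rows do. If it contains two listed sets, it is $\{1,\dots,9\}$, and exactly two omissions produce them. So an exception occurs with probability at most $2/9<1/4$.

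Define Rbound as the mirror image of Lbound under $x\mapsto 11-x$. Both satisfy (A1). The left endpoint is at least $9$ when $S$ omits $2$, $3$ or $10$. The right endpoint is at most $2$ when $S$ omits $9$, $8$ or $1$. Thus six of the ten samples miss the average $5.5$. ∎

## 5. Related Work

**Range Trimming.** The algorithm, the theorem, and the idea of comparing $\mathcal D$ with a dataset stripped of its largest values are due to Macke et al. [1]. The two proofs are related: unrolling our induction groups the samples by their largest row, as their conditioning does. The saving is that the induction handles only one such group, whose dataset and range are fixed in advance and whose size is exactly the $N-1$ that the algorithm declares. Their distributional lemma, its mirrored corollary and their tie-breaking labels are then unnecessary.

**Order Statistics and Subsets.** Conditioning on order statistics to obtain a sample from a truncated distribution is classical [4]. Oliveira, Orenstein and Rico [5] use it to analyze the trimmed mean of independent samples. Splitting subsets according to one fixed element is the standard proof of Pascal's rule, and we claim only its application here. The loop of Algorithm 1 is one pass of bubble sort, and the count in Proposition 1 is a known property of that pass [6].

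**Confidence Intervals without Replacement.** Serfling [2] and Bardenet and Maillard [3] proved the inequalities behind the bounders that [1] wraps. More recent constructions use martingales [7], empirical rate functions [8] and spacings [9]. These works design particular intervals, whereas Theorem 1 transforms any bounder that meets its hypotheses.

## 6. Conclusion and Future Work

For order-independent, size-monotone bounders, the correctness of RangeTrim follows from asking whether one extreme row was sampled. Neither hypothesis can be removed. Our counterexamples are artificial, however, and they do not settle whether natural order-dependent bounders, such as those in [7], remain valid after trimming.

## References

[1] S. Macke, M. Aliakbarpour, I. Diakonikolas, A. Parameswaran, R. Rubinfeld. Rapid approximate aggregation with distribution-sensitive interval guarantees. Technical report, arXiv:2008.03891, 2020.

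[2] R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics* 2(1), 1974.

[3] R. Bardenet, O.-A. Maillard. Concentration inequalities for sampling without replacement. *Bernoulli* 21(3), 2015.

[4] H. A. David, H. N. Nagaraja. *Order Statistics*, 3rd ed. Wiley, 2003.

[5] R. I. Oliveira, P. Orenstein, Z. F. Rico. Finite-sample properties of the trimmed mean. arXiv:2501.03694, 2025.

[6] D. E. Knuth. *The Art of Computer Programming*, Vol. 3, 2nd ed., §5.2.2. Addison-Wesley, 1998.

[7] I. Waudby-Smith, A. Ramdas. Confidence sequences for sampling without replacement. arXiv:2006.04347, 2020.

[8] S. Shekhar, A. Ramdas. Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423, 2026.

[9] C. E. Rodríguez. Nonasymptotic confidence intervals for finite population means using spacings. arXiv:2612.27913, 2026.
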